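# The Merit-Order Effect and Its Reversal in Stochastic Electricity Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether additional supply lowers the day-ahead price in the stochastic clearing formulation of Pritchard et al. (2010) and Zavala et al. (2017). It need not: in a single-node market with two conventional suppliers, more wind in every scenario raises the price from 50 to 60. We prove that at a single node the rise is at most the widest spread $w$ between a player's two real-time bids, and that this bound is tight. We then consider price-consistent single-node markets in which some players have zero incremental bids and all others have certain capacities and positive incremental bids. There the largest possible rise is exactly $(3-2\sqrt2)w$. A rise is possible if and only if two players have overlapping bid ranges and one of them is lower in all three bids and in its quantile level. When only the net load is uncertain, we also characterize the changes of its distribution that never raise the price.

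*Key words:* stochastic programming, electricity, market clearing, merit-order effect, comparative statics

## 1. Introduction

In a conventional day-ahead market, the independent system operator (ISO) accepts offers in order of price until demand is met. Additional wind displaces the most expensive accepted offers, so in the absence of congestion the price cannot increase. This *merit-order effect* is well documented (Sensfuß et al. 2008, Jónsson et al. 2010) and underlies many estimates of what consumers gain from renewable generation.

Stochastic clearing replaces the single forecast by a set of scenarios. Players state incremental bid prices for deviating from their day-ahead quantities, and the ISO optimizes both markets together. A main attraction of this design is price consistency: the day-ahead price is close to the expected real-time price.

It is tempting to conclude that the merit-order effect carries over, since more wind should lower each real-time price and hence their mean. That argument holds the day-ahead schedule fixed. The ISO, however, reoptimizes the schedule when the scenarios change, and this moves the prices in all scenarios. We ask when the day-ahead price still falls, and by how much it can rise.

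### 1.1. Previous Work

Pritchard et al. (2010) introduce the formulation and prove revenue adequacy in expectation. Zavala et al. (2017) bound the distortion between day-ahead and expected real-time prices by the incremental bids. They also show that, at zero distortion, each day-ahead quantity is a quantile of its real-time counterpart. The levels of these quantiles turn out to govern our question. Zakeri et al. (2019) study a variant without day-ahead balance constraints, which corresponds to zero distortion.

Cory-Wright and Zakeri (2020) examine how the day-ahead schedule affects real-time prices. They observe that real-time prices are monotone in realized net demand. This concerns a fixed schedule.

Morales and Pineda (2017) solve a stochastic market with one inflexible and one flexible technology in closed form. They determine when the day-ahead *quantities* violate the merit order. Our question concerns the *price*, with any number of technologies.

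Acemoglu et al. (2017) show that strategic producers who own renewable capacity can neutralize the merit-order effect. In our setting bids are fixed and no player acts strategically.

Our methods borrow from network flows. Linear programs with an interval structure are flow problems (Veinott and Wagner 1962). The direction in which flows respond to a perturbation depends on the presence of a Wheatstone bridge (Duffin 1965, Granot and Veinott 1985), as does Braess's paradox (Milchtaich 2006). Here the bridge lies on the price axis. The proof of Theorem 4 adapts the standard cut argument for resistive networks. Theorems 2 and 3 use covers by intervals with overlap at most two, a device familiar from the Hardy–Littlewood maximal inequality. We know of no earlier analysis of whether the day-ahead price of this formulation is monotone in the scenario capacities.

### 1.2. Contributions of This Work

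We show that more wind in every scenario can raise the day-ahead price in the single-node formulation of Zavala et al. (2017), even when all incremental bids are positive. Theorem 1 gives a tight bound on the rise for arbitrary bids and random capacities.

Our main results concern *regular* single-node markets. In these, some players have zero incremental bids, and all others have certain capacities and positive incremental bids. Theorem 2 identifies exactly the bids under which additional supply never raises the price. Theorem 3 shows that the worst rise is $3-2\sqrt2\approx17\%$ of the widest bid spread. Theorem 4 identifies exactly the changes in the distribution of net load that never raise the price, when net load is the only uncertainty. Theorem 5 extends the first bound to price-consistent radial networks and shows that Theorems 2 and 3 do not extend to them.

Sections 2 and 3 give the setting and the formulations. Section 4 defines the price response, and Section 5 proves the results. Section 6 works through an example, and Section 7 concludes.

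## 2. Market Setting

The scenario set $\Omega$ is finite, with probabilities $p(\omega)>0$. The quantile function of a random variable $Y$ is $\mathbb Q_Y(t)=\inf\{y:\mathbb P(Y\le y)\ge t\}$ for $0<t<1$. We write $u_+=\max\{u,0\}$ and $u_-=\max\{-u,0\}$.

Each of finitely many players $k$ has a day-ahead injection $x_k$ and a real-time injection $X_k(\omega)\in[\underline X_k(\omega),\overline X_k(\omega)]$. A supplier has $\underline X_k=0$, and a consumer has $\overline X_k=0$. The player submits a bid price $\alpha_k$ and incremental bid prices $\Delta\alpha_k^+,\Delta\alpha_k^-\ge0$. Its real-time bids for lowering and raising its injection are
$$a_k=\alpha_k-\Delta\alpha_k^-,\qquad b_k=\alpha_k+\Delta\alpha_k^+ .$$
We call $I_k=(a_k,b_k)$ the *band* of the player and set $w=\max_k(b_k-a_k)$.

**Definition 1 (Regular Markets).** A player is *firm* if both of its incremental bids are positive and its bounds $\underline X_k<\overline X_k$ do not depend on the scenario. A player is *frictionless* if both incremental bids are zero; its bounds may be random. A market is *regular* if every player is firm or frictionless and at least one is frictionless.

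The *quantile level* of a firm player is
$$q_k=\frac{\Delta\alpha_k^+}{\Delta\alpha_k^++\Delta\alpha_k^-}.$$
A *net load* $L(\omega)$ is a frictionless player with both bounds equal to $-L(\omega)$. It represents inelastic demand less must-take wind.

## 3. Clearing Formulations

Until Section 5.2 there is a single node, and every market is assumed to satisfy
$$\sum_k\underline X_k(\omega)<0<\sum_k\overline X_k(\omega),\qquad\omega\in\Omega. \tag{1}$$

### 3.1. Deterministic Formulation

The deterministic market minimizes $\sum_k\alpha_kx_k$ subject to $\sum_kx_k=0$ and $\mathbb E[\underline X_k]\le x_k\le\mathbb E[\overline X_k]$. Its prices are the points at which the aggregate offer curve crosses zero. Raising any bound raises that curve, so neither end of the price interval can increase.

### 3.2. Stochastic Formulation

We add a sure load $z$ as a parameter and consider
$$
\begin{aligned}
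\varphi(z)=\min\ &\sum_k\mathbb E\big[\alpha_kX_k+\Delta\alpha_k^+(X_k-x_k)_++\Delta\alpha_k^-(X_k-x_k)_-\big]\\
\text{s.t. }&\sum_kx_k=z\qquad(\pi)\\
&\sum_k\big(X_k(\omega)-x_k\big)=0\qquad(p(\omega)\Pi(\omega)),\quad\omega\in\Omega\\
&\underline X_k(\omega)\le X_k(\omega)\le\overline X_k(\omega)\quad\text{for all }k,\omega .
\end{aligned}\tag{2}
$$
At $z=0$ this is the single-node formulation of Zavala et al. (2017), except that we also admit zero incremental bids. A *solution* is an optimal primal–dual pair. Its price distortion is $\mathcal M^\pi=\pi-\mathbb E[\Pi]$.

By linear programming duality, a feasible point and prices form a solution if and only if there are marginal costs $y_k(\omega)\in[a_k,b_k]$ such that
$$X_k>x_k\Rightarrow y_k=b_k,\qquad X_k<x_k\Rightarrow y_k=a_k, \tag{3a}$$
$$\Pi>y_k\Rightarrow X_k=\overline X_k,\qquad\Pi<y_k\Rightarrow X_k=\underline X_k, \tag{3b}$$
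$$\mathbb E[y_k]=\alpha_k-\mathcal M^\pi. \tag{3c}$$
Conditions (3a) and (3b) are required in every scenario.

A frictionless player forces $\mathcal M^\pi=0$ through (3c), so regular markets are price consistent. One virtual bidder, that is, a frictionless player with both bounds zero, is enough for this.

A frictionless player can also absorb any day-ahead imbalance at no cost. In its presence, the incremental bids of a player with $\underline X_k=\overline X_k$ change $\varphi$ only by a constant. Our results on regular markets therefore also cover must-take wind and inelastic demand with arbitrary incremental bids, provided a virtual bidder is present.

## 4. Metrics for the Price Response

We compare two markets and mark the second by primes. By (1), the convex piecewise linear function $\varphi$ is finite near zero. The day-ahead prices at $z=0$ form the interval $\partial\varphi(0)=[\underline\pi,\overline\pi]$.

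**Definition 2 (Supply Increase).** The second market is a *supply increase* of the first if both have the same scenarios, probabilities, players and bids, and $\underline X_k'(\omega)\ge\underline X_k(\omega)$ and $\overline X_k'(\omega)\ge\overline X_k(\omega)$ for all $k$ and $\omega$.

This covers both higher generation capacity and lower demand.

**Definition 3 (Price Response).** The *price response* is
$$R=\max\{\underline\pi'-\underline\pi,\ \overline\pi'-\overline\pi\}.$$
The *merit-order effect holds* if $R\le0$. There is a *strict reversal* if $\underline\pi'>\overline\pi$.

A strict reversal cannot be removed by selecting other dual solutions. The following lemma takes care of degeneracy.

**Lemma 1.** *(a) If $\pi'-\pi\le c$ for all solutions of the two markets at all $z>z'$ near zero, then $R\le c$. (b) If there are solutions at $z>0>z'$ with $\pi'>\pi$, then there is a strict reversal.*

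*Proof.* Both value functions are linear on a short interval on each side of zero. For (a), take first $0<z'<z$ and then $z'<z<0$. For (b), monotonicity of subgradients gives $\overline\pi\le\pi<\pi'\le\underline\pi'$. ∎

## 5. Properties of Stochastic Clearing

We first bound the price response in general. We then treat regular markets, and finally radial networks.

### 5.1. No Network Constraints

#### 5.1.1. A General Bound

Given solutions of two markets, let $\mathcal K^-=\{k:x_k'<x_k\}$. We show that a real-time price can rise only within the band of a player in this set.

**Lemma 2.** *Consider a supply increase and solutions at $z>z'$.*

*(a) If $\Pi(\omega)<\Pi'(\omega)$, then $a_k\le\Pi(\omega)<\Pi'(\omega)\le b_k$ for some $k\in\mathcal K^-$.*

*(b) We have $\pi'-\pi\le\mathbb E[(\Pi'-\Pi)_+]$.*

*Proof.* If $X_k'<X_k$ in a scenario, then $X_k'<\overline X_k'$ and $X_k>\underline X_k$. Hence (3b) gives
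$$X_k'<X_k\ \Rightarrow\ \Pi'\le y_k'\ \text{ and }\ y_k\le\Pi. \tag{4}$$

(a) The real-time injections sum to $z$ and $z'$, so some player has $X_k'(\omega)<X_k(\omega)$. By (4), in this scenario
$$a_k\le y_k\le\Pi<\Pi'\le y_k'\le b_k .$$
Thus $y_k<b_k$ and $y_k'>a_k$, and (3a) yields $x_k'\le X_k'<X_k\le x_k$.

(b) Since $z'<z$, there is some $k\in\mathcal K^-$. In any scenario with $y_k'<y_k$, condition (3a) gives $X_k'\le x_k'<x_k\le X_k$, so (4) applies. Therefore $y_k-y_k'\le(\Pi-\Pi')_+$ in every scenario. By (3c),
$$\pi'-\pi=\mathbb E[y_k-y_k']+\mathbb E[\Pi'-\Pi]\le\mathbb E[(\Pi'-\Pi)_+].\qquad∎$$

**Theorem 1.** *Every supply increase in formulation (2) satisfies $R\le w$. The coefficient of $w$ cannot be reduced.*

*Proof.* The bound follows from Lemmas 1(a) and 2.

For tightness, take equally likely scenarios $0,1,\dots,m$ and $m$ suppliers, each with band $(1,2)$ and bid $1+1/(m+1)$. Supplier $k$ has capacity 6 in scenarios $0$ and $k$, and capacity zero otherwise. The net load is 3 in scenarios $1,\dots,m$. In scenario 0 it is $5m$ in the first market and $m$ in the second, and we divide it equally among the suppliers.

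In the first market, set $x_k=4$, with price 2 in scenario 0 and price 1 elsewhere. In the second, set $x_k'=2$, with price 1 in scenario 0 and price 2 elsewhere. Let $y_k$ equal the price when supplier $k$ is available, and 1 otherwise. Then (3) holds with zero distortion.

In each scenario some supplier is strictly between its bounds and away from its day-ahead quantity, so the prices are unique. Hence $R=(m-1)/(m+1)$, while $w=1$. ∎

This example relies on suppliers that have both random capacities and positive incremental bids. Regular markets have more structure.

#### 5.1.2. Bids That Preserve the Merit-Order Effect

Let $F$ be the distribution function of $\Pi$. For a bounded interval $J=(s,t)$, let $\langle F\rangle_J$ be the average of $F$ over $J$, and let $\operatorname{clip}_J$ be the projection onto $[s,t]$. Both are nondecreasing in each endpoint of $J$. Moreover,
$$\mathbb E[\operatorname{clip}_J\Pi]=t-\int_JF,\qquad\mathbb E[\Pi']-\mathbb E[\Pi]=\int_{\mathbb R}(F-F'). \tag{5}$$

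In a regular market, the *offer curve* $S_k(s,\omega)$ of player $k$ equals $\underline X_k(\omega)$ for $s<a_k$, equals $x_k$ for $s\in I_k$, and equals $\overline X_k(\omega)$ for $s>b_k$.

**Lemma 3.** *In a regular market, prices and day-ahead quantities of the firm players extend to a solution of (2) if and only if the following hold:*

*(i) $\pi=\mathbb E[\Pi]$;*

*(ii) $\sum_kS_k(\Pi(\omega)-,\omega)\le z\le\sum_kS_k(\Pi(\omega)+,\omega)$ for every $\omega$;*

*(iii) every firm player has $x_k\in[\underline X_k,\overline X_k]$, and*
$$x_k>\underline X_k\Rightarrow\mathbb E[\operatorname{clip}_{I_k}\Pi]\ge\alpha_k,\qquad x_k<\overline X_k\Rightarrow\mathbb E[\operatorname{clip}_{I_k}\Pi]\le\alpha_k .$$

*The two inequalities on $\mathbb E[\operatorname{clip}_{I_k}\Pi]$ are equivalent to $\langle F\rangle_{I_k}\le q_k$ and $\langle F\rangle_{I_k}\ge q_k$, respectively.*

*Proof.* The Lagrange function separates by player. Thus a feasible point and prices form a solution exactly when each player maximizes
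$$\mathcal M^\pi x_k+\mathbb E\big[(\Pi-\alpha_k)X_k-\Delta\alpha_k^+(X_k-x_k)_+-\Delta\alpha_k^-(X_k-x_k)_-\big]$$
subject to its real-time bounds. A frictionless player has a maximizer exactly when (i) holds. It is then indifferent about $x_k$ and can restore the day-ahead balance.

For a firm player, any $x_k$ outside its bounds is strictly worse than the nearest bound. For $x_k$ within the bounds, maximizing over $X_k$ gives the scenario profit
$$(\Pi-\alpha_k)x_k+(\overline X_k-x_k)(\Pi-b_k)_++(x_k-\underline X_k)(a_k-\Pi)_+ .$$
This is linear in $x_k$ with slope $\operatorname{clip}_{I_k}\Pi-\alpha_k$, which gives (iii).

The optimal real-time injections of any player form the interval $[S_k(\Pi-,\omega),S_k(\Pi+,\omega)]$. They can be chosen to sum to $z$ exactly when (ii) holds. The last statement follows from (5). ∎

Now consider a supply increase between regular markets. A firm player $k\in\mathcal K^-$ has $x_k>\underline X_k$ and $x_k'<\overline X_k'$. Hence
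$$\mathbb E[\operatorname{clip}_{I_k}\Pi']\le\alpha_k\le\mathbb E[\operatorname{clip}_{I_k}\Pi],\qquad\langle F\rangle_{I_k}\le q_k\le\langle F'\rangle_{I_k}. \tag{6}$$

**Definition 4 (Conflict).** Firm players $i$ and $j$ *conflict* if, in one of the two orders,
$$a_i<a_j<b_i<b_j,\qquad\alpha_i<\alpha_j,\qquad q_i<q_j .$$

**Theorem 2.** *If no two firm players conflict, then the merit-order effect holds for every supply increase between regular markets. Conversely, take any set of firm players, with any bounds, in which two conflict. Then there are net loads $L'\le L$ such that the markets formed by these players and the net load exhibit a strict reversal.*

*Proof. Sufficiency.* Take solutions at $z>z'$. By Lemma 1(a) and (5), it suffices to show that $\int(F-F')\le0$.

If $F(s)>F'(s)$, then some scenario has $\Pi\le s<\Pi'$. By Lemma 2(a), we therefore have $F\le F'$ almost everywhere outside the union of the bands of the firm players in $\mathcal K^-$. It remains to treat each connected component of this union.

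Choose a minimal family of these bands that covers the component, and label it $I_1,\dots,I_m$ from left to right. Minimality and connectedness give
$$a_i<a_{i+1}<b_i<b_{i+1},\qquad b_i\le a_{i+2}.$$
We claim that $\int_J(F-F')\le0$ whenever $J=(a_i,t)$ with $b_i\le t\le b_{i+1}$. Players $i$ and $i+1$ do not conflict, so one of two cases applies.

- If $q_i\ge q_{i+1}$, then (6) gives
$$\langle F\rangle_J\le\langle F\rangle_{I_{i+1}}\le q_{i+1}\le q_i\le\langle F'\rangle_{I_i}\le\langle F'\rangle_J .$$
- If $\alpha_i\ge\alpha_{i+1}$, then (6) gives
$$\mathbb E[\operatorname{clip}_J\Pi']\le\mathbb E[\operatorname{clip}_{I_{i+1}}\Pi']\le\alpha_{i+1}\le\alpha_i\le\mathbb E[\operatorname{clip}_{I_i}\Pi]\le\mathbb E[\operatorname{clip}_J\Pi].$$

The claim follows, using (5) in the second case. Now cut the component at $a_3,a_5,\dots$. Every piece is covered by the claim, except that for odd $m$ the last piece is $I_m$, to which (6) applies directly.

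*Necessity.* Let players 1 and 2 conflict. We first construct prices and then choose loads that support them.

Put $A=a_2-a_1$, $B=b_1-a_2$ and $C=b_2-b_1$. Choose $\beta$ with
$$\max\Big\{q_1,\frac{b_1-\alpha_2}{B}\Big\}<\beta<\min\Big\{q_2,\frac{b_1-\alpha_1}{B}\Big\}.$$
This is possible because $q_1<q_2$, $\alpha_1<\alpha_2$, and
$$q_1=\frac{b_1-\alpha_1}{A+B}<\frac{b_1-\alpha_1}{B},\qquad\frac{b_1-\alpha_2}{B}=1-\frac{\Delta\alpha_2^-}{B}<1-\frac{\Delta\alpha_2^-}{B+C}=q_2 .$$
The numbers $\beta_1=(\Delta\alpha_1^+-B\beta)/A$ and $\beta_2=(\Delta\alpha_2^+-B\beta)/C$ satisfy $0<\beta_1<\beta<\beta_2<1$. Consider the step function with values $\beta_1,\beta,\beta_2$ on the three intervals $(a_1,a_2)$, $(a_2,b_1)$, $(b_1,b_2)$. It has average $q_1$ on $I_1$ and average $q_2$ on $I_2$.

Cut $(a_1,b_2)$ at all band endpoints into $N$ cells. Let $\mathcal F$ be the set of functions with these two averages that take constant values $0<f_1<\dots<f_N<1$ on the cells. We extend them by 0 to the left and by 1 to the right. A small mean-preserving tilt on each of the three intervals shows that $\mathcal F$ is nonempty. It is open in the affine space defined by the two averages.

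For each firm player, $c_k(f)=q_k-\langle f\rangle_{I_k}$ is affine in $f$. Choose $f\in\mathcal F$ at which every $c_k$ that is not identically zero on $\mathcal F$ is nonzero. Let $\psi$ equal $1/A$, $-1/B$ and $1/C$ on the three intervals, and zero elsewhere. It integrates to zero over $I_1$ and over $I_2$, and to one over $\mathbb R$. For small $\varepsilon>0$, the function $f'=f-\varepsilon\psi$ lies in $\mathcal F$, and each $c_k$ has the same sign at $f$ and $f'$. For small $\varepsilon$ we can also choose $0=t_0<\dots<t_N=1$ with $f_j,f_j'\in(t_{j-1},t_j)$.

Give scenario $j$ probability $t_j-t_{j-1}$, and place its price inside cell $j$. As this price crosses the cell, the average of the distribution function on the cell runs from $t_j$ to $t_{j-1}$. We can therefore choose $\Pi$ and $\Pi'$ so that $F$ and $F'$ have cell averages $f$ and $f'$. By (5), $\mathbb E[\Pi']-\mathbb E[\Pi]=\varepsilon$.

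For $k=1,2$, set $x_k=\overline X_k$ and $x_k'=\underline X_k$. For the other firm players, set $x_k=x_k'=\overline X_k$ if $c_k(f)>0$, and $x_k=x_k'=\underline X_k$ otherwise. Lemma 3(iii) then holds in both markets.

Let $S_j$ and $S_j'$ be the total offers of the firm players on cell $j$, and let $2\eta=\min_{k=1,2}(\overline X_k-\underline X_k)$. Each cell lies in $I_1$ or $I_2$, so $S_j-S_j'\ge2\eta$. The net loads $L_j=S_j-\eta$ and $L_j'=S_j'+\eta$ satisfy $S_j'<L_j'\le L_j<S_j$, which implies (1). By Lemma 3 we have solutions at $z=\eta$ and $z'=-\eta$, and Lemma 1(b) applies. ∎

**Corollary 1.** *The merit-order effect holds for every supply increase between regular markets if all firm players have the same ratio $\Delta\alpha_k^+/\Delta\alpha_k^-$. It also holds if any two bands are nested or disjoint.*

In a regular market, the ISO can thus guarantee the effect by requiring symmetric incremental bids. A conflict needs two overlapping bands in which the cheaper unit charges relatively more for backing down and the dearer unit relatively more for ramping up. The three price intervals in the proof and the two bands are the five edges of a Wheatstone bridge.

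#### 5.1.3. The Size of the Reversal

We next determine how far the price can rise when conflicts are allowed.

**Theorem 3.** *Every supply increase between regular markets satisfies*
$$R\le(3-2\sqrt2)\,w .$$
*Equality is attained with two firm suppliers and three scenarios.*

*Proof.* Take solutions at $z>z'$. For $t\in(0,1)$, let $J_t$ be the open interval between $\mathbb Q_\Pi(t)$ and $\mathbb Q_{\Pi'}(t)$. Call $t$ and $J_t$ *rising* if $\mathbb Q_\Pi(t)<\mathbb Q_{\Pi'}(t)$, and *falling* if $\mathbb Q_\Pi(t)>\mathbb Q_{\Pi'}(t)$. Only finitely many intervals occur, each for a set of $t$ of positive measure. Both quantile functions are nondecreasing, so no rising interval meets a falling one.

Let $U$ and $D$ be the integrals of the length $|J_t|$ over rising and falling $t$. Then $\pi'-\pi=U-D$, and we may assume that $U>0$.

*Step 1: a cover with overlap two.* For rising $t$ we have $\mathbb P(\Pi\le\mathbb Q_\Pi(t))\ge t$ and $\mathbb P(\Pi'\ge\mathbb Q_{\Pi'}(t))>1-t$. Some scenario lies in both events. By Lemma 2(a), $J_t$ is contained in the band of a firm player in $\mathcal K^-$.

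Choose a minimal set $\mathcal C$ of such players so that each rising interval is contained in one of their bands. Each $k\in\mathcal C$ then has a *private* rising interval, contained in $I_k$ and in no other band of $\mathcal C$.

A falling interval $J$ meets at most two bands of $\mathcal C$. To see this, suppose that $I_i$ and $I_j$ meet $J$, that both private intervals lie to the left of $J$, and that $a_i\le a_j$. The private interval of $j$ then lies in $(a_j,\inf J)\subseteq I_i$, a contradiction. The right side is symmetric.

*Step 2: estimates within a band.* Assign each rising interval to one band of $\mathcal C$ that contains it. For $k\in\mathcal C$, define:

- $u_k$, the measure of the $t$ assigned to $k$, and $U_k$, the integral of $|J_t|$ over them;
- $\ell_k$, the measure of the union of the intervals assigned to $k$;
- $v_k$, the measure of the falling $t$ for which $J_t$ meets $I_k$, and $D_k$, the integral of $|J_t\cap I_k|$ over them.

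By (6),
$$U_k-D_k\le\mathbb E[\operatorname{clip}_{I_k}\Pi']-\mathbb E[\operatorname{clip}_{I_k}\Pi]\le0 .$$
Since falling intervals avoid rising ones, we obtain
$$0<U_k\le u_k\ell_k,\qquad U_k\le D_k\le v_k(w-\ell_k).$$
In particular $0<\ell_k<w$. The Cauchy–Schwarz inequality gives
$$u_k+\frac{v_k}2\ge U_k\Big(\frac1{\ell_k}+\frac1{2(w-\ell_k)}\Big)\ge\frac{U_k}{w}\Big(1+\frac1{\sqrt2}\Big)^2 .$$

*Step 3: summation.* By Step 1, $\sum_k(u_k+v_k/2)\le1$. Hence $U\le2(3-2\sqrt2)w$. Step 1 also gives $U\le\sum_kD_k\le2D$. Therefore
$$\pi'-\pi=U-D\le U/2\le(3-2\sqrt2)w,$$
and Lemma 1(a) gives the bound. Section 6 exhibits a market that attains it. ∎

The bound does not depend on the number of players or scenarios, on the capacities, or on the value of lost load. Many conflicting pairs together do no more harm than the worst single pair of width $w$.

#### 5.1.4. Forecast Changes That Preserve the Merit-Order Effect

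We now fix the change in the forecast and let the bids vary. Let $L$ and $L'$ be net loads with finite support, and put $h=\mathbb Q_L-\mathbb Q_{L'}$. Divide $(0,1)$ into $N$ consecutive intervals of positive length on which both quantile functions are constant. Let $h_1,\dots,h_N$ be the values of $h$ on them.

**Theorem 4.** *Consider the regular markets in which all players other than the net load have scenario-independent bounds, and in which (1) holds for both $L$ and $L'$. Replacing $L$ by $L'$ gives $R\le0$ in every such market if and only if*
$$\sum_{i=1}^{N-1}|h_{i+1}-h_i|\le h_1+h_N. \tag{7}$$
*If (7) fails, one of these markets exhibits a strict reversal.*

*Proof.* Put $\delta_i=h_{i+1}-h_i$. Condition (7) is equivalent to $\sum_i(\delta_i)_-\le h_1$.

*Sufficiency.* Under (7), the identity
$$h_j=\Big(h_1-\sum_{i<j}(\delta_i)_-\Big)+\sum_{i<j}(\delta_i)_+$$
expresses $h$ as a sum of two nonnegative monotone functions. Pairing consecutive terms for each of them shows that
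$$\sum_{j=1}^{2r+1}(-1)^{j+1}h(t_j)\ge0\qquad\text{whenever }t_1\le\dots\le t_{2r+1}. \tag{8}$$

Take solutions with $\gamma=z-z'>0$, and suppose that $\pi'>\pi$. Let $S$ and $S'$ be the total offer curves of the players other than the net load. Define
$$V(s)=\int_{-\infty}^s(F-F').$$
This continuous piecewise linear function runs from $0$ to $\pi'-\pi$. Choose $\lambda\in(0,\pi'-\pi)$ different from the values of $V$ at all real-time prices and at all $a_k$ and $b_k$. Then $V$ crosses $\lambda$ at points $s_1<\dots<s_{2r+1}$, with positive slope for odd indices and negative slope for even ones.

By Lemma 3(iii), each firm player satisfies $(x_k-x_k')(V(b_k)-V(a_k))\le0$. Also, $S-S'=\sum_{k\text{ firm}}(x_k-x_k')\mathbf 1_{I_k}$. Counting the signed crossings within each band gives
$$\sum_j(-1)^{j+1}(S-S')(s_j)=\sum_{k\text{ firm}}(x_k-x_k')\big(\mathbf 1_{V(b_k)>\lambda}-\mathbf 1_{V(a_k)>\lambda}\big)\le0. \tag{9}$$

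Let $t_j=(F(s_j)+F'(s_j))/2$. These numbers lie in $(0,1)$ and are nondecreasing in $j$. For odd $j$, Lemma 3(ii) gives
$$\mathbb P\big(L+z\le S(s_j)\big)\ge F(s_j)>t_j,\qquad\mathbb P\big(L'+z'<S'(s_j)\big)\le F'(s_j)<t_j .$$
Hence $S(s_j)\ge\mathbb Q_L(t_j)+z$ and $S'(s_j)\le\mathbb Q_{L'}(t_j)+z'$, so that $(S-S')(s_j)\ge h(t_j)+\gamma$. For even $j$ the two markets exchange roles, and $(S-S')(s_j)\le h(t_j)+\gamma$.

By (8), the left side of (9) is then at least $\gamma>0$, a contradiction. Lemma 1(a) gives $R\le0$.

*Necessity.* Suppose that $2\eta:=\sum_i(\delta_i)_--h_1>0$. The value function depends on the net load only through its distribution. We may thus use the $N$ intervals as scenarios, with probabilities $p_j$ and nondecreasing loads $L_j$ and $L_j'$.

For each $i$ with $\delta_i\ne0$, introduce a firm supplier of capacity $|\delta_i|$. Its band is $(i,N)$ if $\delta_i>0$ and $(0,i)$ if $\delta_i<0$. Schedule every firm supplier at capacity in the first market and at zero in the second. On the price interval $(j-1,j)$ we then have
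$$S-S'=\sum_{i<j}(\delta_i)_++\sum_{i\ge j}(\delta_i)_-=h_j+2\eta .$$

For $1\le i<N$, add a frictionless supplier with bid $i$ and capacity
$$L_{i+1}-L_i-(\delta_i)_+=\min\{L_{i+1}-L_i,\ L_{i+1}'-L_i'\}\ge0 .$$
Now $S$ jumps by $L_{i+1}-L_i$ at $i$. Add a frictionless supplier with bid $0$, or a frictionless consumer with bid $N$, so that $S=L_1+\eta$ on $(0,1)$. To ensure (1), add a large frictionless consumer with bid $0$ and a large frictionless supplier with bid $N$. On $(j-1,j)$ we obtain $S=L_j+\eta$ and $S'=L_j'-\eta$. Any price in this interval therefore satisfies Lemma 3(ii) in scenario $j$, with $z=\eta$ and $z'=-\eta$.

Fix $0<\varepsilon<\min_jp_j/2$. Put $e_0=0$ and $e_N=\varepsilon$. For $0<i<N$, put $e_i=\varepsilon$ if $\delta_i>0$ and $e_i=0$ otherwise. Define
$$\Pi_j=j-\tfrac12,\qquad\Pi_j'=\Pi_j+\frac{e_j-e_{j-1}}{p_j}\in(j-1,j).$$
The expected clipped price changes by $e_N-e_i=0$ on each band $(i,N)$, and by $e_i-e_0=0$ on each band $(0,i)$. Let each firm supplier bid this common expected value, which lies strictly inside its band. Then Lemma 3(iii) holds in both markets, and $\pi'-\pi=\varepsilon$. Lemma 1(b) completes the proof. ∎

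Condition (7) is strictly stronger than first-order stochastic dominance, which only requires $h\ge0$. Two special cases show what it means.

If demand is certain and the must-take wind fleet is scaled up, then $h$ is nonnegative and monotone. The price cannot rise in any market of Theorem 4, even one with conflicts.

If the largest net load is unchanged, then $h_N=0$, and (7) holds only when $h$ is nonincreasing. For example, let $L$ be 100 or 110 with equal probability. Add an independent wind farm that produces 0 or 1 with equal probability. Then $h=(1,0,1,0)$, so this new farm strictly raises the price in some market.

### 5.2. Network Constraints

We now place the players at the nodes of a tree and impose both balance constraints of (2) at each node. Real-time flows obey line capacities, which may be random. Day-ahead flows are free. We impose no penalties on flows or phase angles and no angle bounds.

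To define the price response $R_n$ at node $n$, we put the sure load $z$ at that node. In place of (1), we assume feasibility for all $z$ near zero. A supply increase leaves the line capacities unchanged.

**Theorem 5.** *On a radial network with at least one frictionless player, every supply increase satisfies $R_n\le w$. The coefficient of $w$ cannot be reduced, even if the only other players are firm suppliers with identical bids.*

*Proof.* Conditions (3) hold with each player's nodal prices. Stationarity in the day-ahead flows makes the distortions equal at all nodes, so all of them vanish. Take solutions at $z>z'$ and a scenario with $\Pi_n<\Pi_n'$. By the argument of Lemma 1(a), it suffices to show that $\Pi_n'-\Pi_n\le w$.

Let $T$ be the set of nodes reachable from $n$ along lines whose real-time flow, in the direction of travel, is larger in the second market. The net export from $T$ does not increase, and the sure load in $T$ decreases. Hence some player $k$ at a node $\nu\in T$ has $X_k'<X_k$.

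Consider a line traversed from $i$ to $j$ on the path from $n$ to $\nu$. Its first flow is below the upper limit, so $\Pi_j\le\Pi_i$. Its second flow is above the lower limit, so $\Pi_j'\ge\Pi_i'$. Together with (4), this gives
$$a_k\le\Pi_\nu\le\Pi_n<\Pi_n'\le\Pi_\nu'\le b_k .$$

For tightness, take the example of Theorem 1 and put the net load at the center of a star. Put supplier $k$ at leaf $k$, now with capacity 6 in all scenarios. Give its line capacity 6 in scenarios $0$ and $k$, and zero otherwise. The same quantities and central prices form a solution if we set the price at each disconnected leaf to 1. No line in service is at its limit, so the central prices remain unique. ∎

Players with identical bids do not conflict. With line failures, therefore, neither the criterion of Theorem 2 nor the constant of Theorem 3 remains valid.

## 6. Case Study

We give a single-node example that can be checked by hand. A consumer demands 150 MWh at a bid of 1,000, and a wind supplier bids 1. Each of these two players has symmetric incremental bids of any size in $[0,1]$.

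There are two firm suppliers, each with capacity 100 MWh. For $A,B>0$ with $A+B=60$, their bands are
$$I_1=(10,70),\qquad I_2=(10+A,\,70+A).$$
The three scenarios have probabilities $(\rho,1-2\rho,\rho)$, where $\rho=B/(A+2B)$. The bids are $\alpha_1=b_1-60\rho$ and $\alpha_2=a_2+60\rho$. Table 1 gives solutions before and after the wind increases in every scenario.

**Table 1.** Solutions before and after the increase. Triples are indexed by scenario.

| | Before | After |
|---|---|---|
| Wind capacity and output | (95, 30, 5) | (100, 90, 10) |
| Wind, day-ahead | 30 | 90 |
| Supplier 1, day-ahead | 70 | 40 |
| Supplier 1, real-time | (55, 70, 95) | (40, 40, 100) |
| Supplier 2, day-ahead | 50 | 20 |
| Supplier 2, real-time | (0, 50, 50) | (10, 20, 40) |
| Real-time prices | $(a_1,b_1,b_1)$ | $(a_2,a_2,b_2)$ |
| Day-ahead price | $\alpha_1$ | $\alpha_2$ |

The consumer is fully served in both stages. To verify (3), take $y_k=\operatorname{clip}_{I_k}\Pi$ for the firm suppliers, $y_k=(b_k,\alpha_k,a_k)$ for the wind supplier, and $y_k=\alpha_k$ for the consumer. Conditions (3a) and (3b) can be read from the table. Condition (3c) holds with zero distortion because $B(1-\rho)=60\rho$.

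Both day-ahead prices are unique. Before the increase, supplier 1 is strictly between its bounds in every scenario. All optimal prices therefore satisfy $y_1=\Pi$, and (3c) gives $\pi=\alpha_1$. After the increase, the same argument applies to supplier 2. Hence
$$R=\alpha_2-\alpha_1=\frac{AB}{A+2B}.$$
With $A=\sqrt2B$ this equals $(3-2\sqrt2)w$. Making the wind supplier and the consumer frictionless gives the equality case of Theorem 3.

With $A=B=30$ the scenarios are equally likely, and the firm suppliers bid 50 and 60. The real-time prices move from $(10,70,70)$ to $(40,40,100)$. The day-ahead price rises from 50 to 60, and the consumer pays 20% more. Under deterministic clearing, expected net load falls from 106.7 to 83.3 MWh, and the price moves the opposite way, from 60 to 50.

The table also shows the cause. Extra wind lowers the price in the middle scenario across an interval that lies in both bands, and the ISO cuts both day-ahead quantities. Supplier 1 no longer has to back down in the windy scenario, and supplier 2 now has to ramp up in the calm one. One price fall is thus answered by two rises of the same size.

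## 7. Conclusions and Future Work

Price consistency does not imply the merit-order effect, even in a convex market with one node and one period. In regular single-node markets, the effect can fail exactly when two firm players conflict, and the price can rise by at most $(3-2\sqrt2)w$. When net load is the only uncertainty in such a market, condition (7) describes the forecast changes that are safe under all bids.

Three questions remain. First, when the distortion is nonzero, we have only the bound of Theorem 1 and no exact criterion on the bids. Second, we have not treated meshed networks or ramping constraints. Third, our results are worst-case statements, and it would be useful to measure how often conflicts occur in actual regulation bids.

## References

Acemoglu D, Kakhbod A, Ozdaglar A (2017) Competition in electricity markets with renewable energy sources. *Energy J.* 38(SI1):137–155.

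Cory-Wright R, Zakeri G (2020) On stochastic auctions in risk-averse electricity markets with uncertain supply. *Oper. Res. Lett.* 48(3):376–384. arXiv:1804.08815.

Duffin RJ (1965) Topology of series-parallel networks. *J. Math. Anal. Appl.* 10(2):303–318.

Granot F, Veinott AF (1985) Substitutes, complements and ripples in network flows. *Math. Oper. Res.* 10(3):471–497.

Jónsson T, Pinson P, Madsen H (2010) On the market impact of wind energy forecasts. *Energy Econom.* 32(2):313–320.

Milchtaich I (2006) Network topology and the efficiency of equilibrium. *Games Econom. Behav.* 57(2):321–346.

Morales JM, Pineda S (2017) On the inefficiency of the merit order in forward electricity markets with uncertain supply. *Eur. J. Oper. Res.* 261(2):789–799. arXiv:1507.06092.

Pritchard G, Zakeri G, Philpott A (2010) A single-settlement, energy-only electric power market for unpredictable and intermittent participants. *Oper. Res.* 58(4):1210–1219.

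Sensfuß F, Ragwitz M, Genoese M (2008) The merit-order effect: A detailed analysis of the price effect of renewable electricity generation on spot market prices in Germany. *Energy Policy* 36(8):3086–3094.

Veinott AF, Wagner HM (1962) Optimal capacity scheduling—I. *Oper. Res.* 10(4):518–532.

Zakeri G, Pritchard G, Bjørndal M, Bjørndal E (2019) Pricing wind: A revenue adequate, cost recovering uniform price auction for electricity markets with intermittent generation. *INFORMS J. Optim.* 1(1):35–48.

Zavala VM, Kim K, Anitescu M, Birge J (2017) A stochastic electricity market clearing formulation with consistent pricing properties. *Oper. Res.* 65(3):557–576. arXiv:1510.08335.
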